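# A SHORT PROOF OF THE GLOBAL LINEAR RATE OF CONVERGENCE OF THE MONTEIRO–ADLER ALGORITHM FOR A CLASS OF CONVEX SEPARABLE PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Monteiro and Adler on primal-dual path following for linearly constrained separable convex programs. The theorem says that, from a point close to the central path, one Newton step preserves feasibility and closeness while the penalty parameter is multiplied by $1-\delta/\sqrt n$. We assume that each convex term of the objective satisfies $s|\psi'''(s)|\le M\psi''(s)$ for $s>0$, which is the diagonal case of the original two-point hypothesis. The nonlinear error is then bounded by checking the sign of one derivative. The proof covers the original constants and, more generally, every closeness radius $\theta\in(0,1/2)$ with $\theta\le 1/(2(1+M))$, where $\delta=\theta-2\theta^2$.

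*Key words.* Interior-point methods, convex separable programming, path following, Newton step, scaled Lipschitz condition.

## 1. Introduction

Monteiro and Adler [9] proved that a primal-dual interior point algorithm has a global linear rate of convergence on a class of separable convex programs with linear constraints. Their main result, Theorem 4.5 of [9], describes one iteration, and the complexity bound follows from it by induction. This note gives a simpler proof of that theorem, for the same algorithm and with no loss in the constants.

The algorithm descends from the methods of Kojima, Mizuno and Yoshise [3] and Monteiro and Adler [8], which treat problems with an affine gradient. The added difficulty in [9] is the error made in linearizing the gradient. Zhu [11] turned a bound on this error into a hypothesis, the scaled Lipschitz condition, and thereby covered nonseparable objectives as well; see also Kortanek and Zhu [4] and Andersen and Ye [1]. To apply such results to the class in [9], one must still prove the bound. The theory of self-concordance of Nesterov and Nemirovskii [10] accommodates one-point conditions on the third derivative like the one used here; see den Hertog, Jarre, Roos and Terlaky [2]. It yields complexity bounds for barrier methods, whose steps and measure of closeness differ from those of [9]. Short recent analyses for linear programs and linear complementarity problems appear in Lee and Vempala [5] and Ma, Végh and Vladu [6].

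In [9], the linearization error is expressed through $\psi'''$ at an unknown intermediate point, which must then be compared with $\psi''$ at the current point. This requires a two-point hypothesis with an exponent $p$, three ratio estimates, Bernoulli's inequality, and a restriction on the radius that depends on $p$. Our main simplification, Lemma 4.1, removes all of these. We let the base point vary in both the error and its desired bound. After one differentiation, $\psi''$ and $\psi'''$ occur at the same point and the inequality can be read off. In the rest of the proof, one scalar quadratic inequality replaces the scaling matrix and the six estimates of Lemmas 4.2 and 4.3 of [9].

Several ingredients are borrowed. Differentiating a remainder with respect to its base point is the classical way of proving Taylor's theorem. The identities (3.3) and (4.6) are those of [9, Proposition 4.1], and are derived again below. Estimating the products $\Delta x_j\Delta z_j$ through their positive parts is a device of Mizuno, Todd and Ye [7], and working with the relative step $\Delta x_j/x_j$ is standard (see, for instance, [5] and [6]). What we believe to be new is the comparison function in Lemma 4.1 and the resulting proof.

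The problem is stated in §2 and the algorithm is recalled in §3. The proof occupies §4. Starting points are discussed in §5, and §6 contains some remarks.

## 2. Problem description and some theoretical background

Let $A$ be an $m\times n$ matrix and let $b\in\mathbf R^m$. The problem under study is

$$
(P)\qquad \min\ \Psi(x)\equiv\sum_{j=1}^n\psi_j(x_j)\quad\text{s.t.}\quad Ax=b,\quad x\ge0 .
$$

Here $\psi_j(0)$ means the limit from the right, which may be $+\infty$.

**Definition 2.1.** For $M\ge0$, let $\mathrm Y(M)$ be the collection of convex $C^3$ functions $\psi$ on $(0,\infty)$ such that

$$
s\,|\psi'''(s)|\le M\psi''(s)\qquad\text{for all }s>0. \tag{2.1}
$$

The hypothesis in [9] is that, for some $M\ge0$ and $p\ge0$, every term of the objective satisfies

$$
t\,|\psi'''(t)|\le M\max\{(s/t)^p,(t/s)^p\}\,\psi''(s)\qquad\text{for all }s,t>0. \tag{2.2}
$$

Taking $t=s$ gives (2.1) with the same $M$. Convexity follows from (2.2) when $M>0$. When $M=0$ it has to be assumed, as it tacitly is in [9]. Thus the problems of [9] satisfy the following assumption, which is in force throughout.

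**Assumption 2.2.** (a) The functions $\psi_1,\dots,\psi_n$ belong to $\mathrm Y(M)$.

(b) The rows of $A$ are linearly independent.

We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $X,Z$ for the diagonal matrices formed from $x,z$. The set of interior primal-dual feasible points is

$$
W=\{(x,y,z):\ Ax=b,\ \ z=\nabla\Psi(x)-A^Ty,\ \ x>0,\ \ z>0\}.
$$

For $w=(x,y,z)\in W$, put $f(w)=XZe$ and $g(w)=x^Tz$. The duality gap $g(w)$ bounds the error in the objective value, since every feasible $x'$ satisfies, by convexity,

$$
\Psi(x')-\Psi(x)\ge\nabla\Psi(x)^T(x'-x)=z^T(x'-x)\ge-g(w).
$$

## 3. The algorithm

This section recalls the method of [9]. It follows the central path, which consists of the points $w\in W$ with $f(w)=\mu e$ for some $\mu>0$.

**Definition 3.1.** A point $w$ is *$\theta$-centered with respect to* $\mu>0$ if $w\in W$ and $\|f(w)-\mu e\|\le\theta\mu$.

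Given $w\in W$ and a target $\hat\mu>0$, the Newton direction is defined by

$$
Z\Delta x+X\Delta z=f(w)-\hat\mu e, \tag{3.1.a}
$$

$$
A\Delta x=0, \tag{3.1.b}
$$

$$
\Delta z=\nabla^2\Psi(x)\Delta x-A^T\Delta y. \tag{3.1.c}
$$

The next point $\hat w(w,\hat\mu)=(\hat x,\hat y,\hat z)$ is

$$
\hat x=x-\Delta x,\qquad \hat y=y-\Delta y,\qquad \hat z=\nabla\Psi(\hat x)-A^T\hat y, \tag{3.2}
$$

which makes sense whenever $\hat x>0$. Multiplying (3.1.c) by $\Delta x^T$ and using (3.1.b), we get

$$
\sum_{j=1}^n\Delta x_j\Delta z_j=\sum_{j=1}^n\psi_j''(x_j)(\Delta x_j)^2\ge0 . \tag{3.3}
$$

The square system (3.1) is nonsingular. Indeed, a solution of the homogeneous system has $\Delta z=-X^{-1}Z\Delta x$, so (3.3) forces $\Delta x=\Delta z=0$. Assumption 2.2(b) then gives $\Delta y=0$.

Let $\theta$ and $\delta$ be constants such that

$$
0<\theta<\tfrac12,\qquad 2(1+M)\theta\le1,\qquad \delta=\theta-2\theta^2 . \tag{3.4}
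$$

In particular, $0<\delta<\theta$. The choice made in [9] is the special case

$$
\theta=\min\left\{\frac1{2(1+M)},\ \frac1{4(p+1)},\ \frac18\right\},\qquad \delta=\theta-2\theta^2. \tag{3.5}
$$

**Algorithm 3.2.**

*Step 0.* Take a tolerance $\epsilon>0$ and a point $w^0$ that is $\theta$-centered with respect to some $\mu_0>0$. Put $k=0$.

*Step 1.* Return $w^k$ if $g(w^k)\le\epsilon$.

*Step 2.* Put $\mu_{k+1}=(1-\delta/\sqrt n)\mu_k$ and $w^{k+1}=\hat w(w^k,\mu_{k+1})$. Increase $k$ by one and repeat from Step 1.

## 4. Convergence results

We begin with a lemma in one variable. It is the only place in the proof where (2.1) is used.

**Lemma 4.1.** *Let $\psi\in\mathrm Y(M)$, and let $x,\hat x$ be positive numbers with $(1+M)|x-\hat x|\le x$. Then*

$$
\hat x\,\bigl|\psi'(\hat x)-\psi'(x)+\psi''(x)(x-\hat x)\bigr|\le M\psi''(x)(x-\hat x)^2 . \tag{4.1}
$$

**Proof.** Fix either sign and, for $s$ between $\hat x$ and $x$, put

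$$
\phi(s)=M\psi''(s)(s-\hat x)^2\pm\hat x\,\bigl[\psi'(\hat x)-\psi'(s)+\psi''(s)(s-\hat x)\bigr].
$$

Then $\phi(\hat x)=0$ and

$$
\phi'(s)=(s-\hat x)\Bigl\{2M\psi''(s)+\bigl(M(s-\hat x)\pm\hat x\bigr)\psi'''(s)\Bigr\}. \tag{4.2}
$$

Since $\hat x/s$ lies between $1$ and $\hat x/x$, the hypothesis gives $(1+M)|s-\hat x|\le s$. Hence

$$
|M(s-\hat x)\pm\hat x|\le s+(1+M)|s-\hat x|\le2s,
$$

and the expression in braces in (4.2) is nonnegative by (2.1). So $\phi$ does not decrease as $s$ moves from $\hat x$ to $x$. Thus $\phi(x)\ge0$ for both signs, which is (4.1). ∎

With the constants (3.5), the next result contains Theorem 4.5 of [9].

**Theorem 4.2.** *Let Assumption 2.2 hold and let $\theta,\delta$ satisfy (3.4). Suppose that $w$ is $\theta$-centered with respect to $\mu>0$, and put $\hat\mu=(1-\delta/\sqrt n)\mu$. Then $\hat w=\hat w(w,\hat\mu)$ is well defined, and*

(a) *$\hat w\in W$ and*

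$$
\|f(\hat w)-\hat\mu e\|\le\sum_{j=1}^n|\hat x_j\hat z_j-\hat\mu|\le\theta\hat\mu; \tag{4.3}
$$

(b) *$g(\hat w)\le(n+\theta)\hat\mu\le(1+\theta)n\hat\mu$.*

**Proof.** Put

$$
\sigma=(1-\theta)\mu,\qquad r=f(w)-\hat\mu e,\qquad u_j=\Delta x_j/x_j,\qquad a_j=\Delta x_j\Delta z_j .
$$

Since $w$ is $\theta$-centered and $\|(\mu-\hat\mu)e\|=\delta\mu$, we have

$$
x_jz_j\ge\sigma,\qquad \hat\mu\ge\sigma,\qquad \|r\|\le(\theta+\delta)\mu=2\theta\sigma . \tag{4.4}
$$

Multiplying the $j$th equation of (3.1.a) by $u_j$, and then maximizing a quadratic in $u_j$, we obtain

$$
a_j=r_ju_j-x_jz_ju_j^2\ \le\ r_ju_j-\sigma u_j^2\ \le\ \frac{r_j^2}{4\sigma}. \tag{4.5}
$$

By (3.3), $\sum_j a_j\ge0$. Summing the first inequality in (4.5) therefore gives $\sigma\|u\|^2\le r^Tu\le2\theta\sigma\|u\|$, so $\|u\|\le2\theta$. By (3.4), it follows that $\hat x>0$ and $(1+M)|\Delta x_j|\le x_j$. Thus $\hat w$ is well defined and Lemma 4.1 applies in every coordinate.

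By (3.2) and (3.1.c), $\hat z_j=z_j-\Delta z_j+R_j$, where $R_j=\psi_j'(\hat x_j)-\psi_j'(x_j)+\psi_j''(x_j)\Delta x_j$. Multiplying by $\hat x_j=x_j-\Delta x_j$ and using (3.1.a), we find

$$
\hat x_j\hat z_j-\hat\mu=a_j+\hat x_jR_j . \tag{4.6}
$$

Let $\alpha$ be the sum of the positive $a_j$. The second inequality in (4.5) gives $\alpha\le\|r\|^2/(4\sigma)\le\theta^2\sigma$. By (3.3) and Lemma 4.1,

$$
\sum_j|a_j|=2\alpha-\sum_ja_j\le2\alpha,\qquad \sum_j\hat x_j|R_j|\le M\sum_ja_j\le M\alpha .
$$

Since $(2+M)\theta\le1$ and $\sigma\le\hat\mu$, we conclude that

$$
\sum_j|\hat x_j\hat z_j-\hat\mu|\le(2+M)\theta^2\sigma\le\theta\hat\mu .
$$

This proves (4.3) and (b). It also gives $\hat x_j\hat z_j\ge(1-\theta)\hat\mu>0$, so $\hat z>0$. The equations defining $W$ hold at $\hat w$ by (3.1.b) and (3.2), and hence $\hat w\in W$. ∎

The global rate and the iteration bound now follow as in [9].

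**Corollary 4.3.** *Every iterate $w^k$ of Algorithm 3.2 is $\theta$-centered with respect to $\mu_k=(1-\delta/\sqrt n)^k\mu_0$ and satisfies $g(w^k)\le(1+\theta)n\mu_k$.*

**Proof.** The first assertion follows from Theorem 4.2(a) by induction. It implies $x_j^kz_j^k\le(1+\theta)\mu_k$ for every $j$, which gives the second. ∎

**Proposition 4.4.** *Algorithm 3.2 stops after at most*

$$
k^*=\max\left\{0,\ \left\lceil\frac{\sqrt n}{\delta}\,\ln\frac{(1+\theta)n\mu_0}{\epsilon}\right\rceil\right\}
$$

*iterations.*

**Proof.** By Corollary 4.3, $g(w^k)\le(1+\theta)n\mu_0\exp(-k\delta/\sqrt n)$. The right side is at most $\epsilon$ when $k=k^*$. ∎

## 5. Initialization of the algorithm

The results above assume a centered starting point. The one constructed in [9, §5] works for every $\theta$ allowed by (3.4). There the problem is transformed so that $A(\lambda e)=b$ for some $\lambda>0$ and the last row of $A$ is $e^T$. For a problem of this form, take

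$$
x^0=\lambda e,\qquad y^0=(0,\dots,0,-\mu_0/\lambda)^T,\qquad z^0=\nabla\Psi(\lambda e)+(\mu_0/\lambda)e .
$$

Then $x_j^0z_j^0-\mu_0=\lambda\psi_j'(\lambda)$. If $\mu_0>0$ and $\theta\mu_0\ge\lambda\|\nabla\Psi(\lambda e)\|$, it follows that $z^0>0$ and that $w^0$ is $\theta$-centered with respect to $\mu_0$.

## 6. Remarks

Replacing (2.2) by (2.1) does not enlarge the class of functions on $(0,\infty)$. Under (2.1), $s^M\psi''(s)$ is nondecreasing and $s^{-M}\psi''(s)$ is nonincreasing, and these two facts give (2.2) with $p=M$. The gain is that $p$ disappears from both the proof and the constants. For example, $\psi(s)=-\ln s$ has $M=p=2$. In this case (3.5) gives $\theta=1/12$ and $\delta=5/72$, whereas (3.4) also permits $\theta=1/6$ and $\delta=1/9$.

Summed over the coordinates, (4.1) is a scaled Lipschitz condition of the kind introduced in [11]. It holds in the $\ell_1$ norm, with constant $M$, for all steps that keep $x$ positive and change each coordinate by a fraction at most $1/(1+M)$.

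Finally, the proof covers the extension noted in [9, §6], in which a term $\frac12x^TQx$, with $Q$ symmetric positive semidefinite, is added to $\Psi$. This term has a linear gradient, so the remainders $R_j$ are unchanged. Relation (3.3) becomes $\sum_j\Delta x_j\Delta z_j\ge\sum_j\psi_j''(x_j)(\Delta x_j)^2\ge0$, and these two inequalities are all that was used.
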